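# A Fourth-Moment Criterion for Gaussian Equivalence of First-Order Methods on Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms, from kernel gradient descent to message passing, alternate between multiplying by a kernel matrix and applying a nonlinearity to each coordinate. In high dimension, the eigenvalues of such matrices follow simple Gaussian models, but eigenvalues do not determine the behavior of a nonlinear iteration. We derive deterministic mean-field equations for these iterations, for general kernels, data distributions and labels. Under a boundedness normalization, we prove that the equations describe every method with bounded smooth updates and a fixed number of steps *if and only if* one explicit fourth moment of the kernel tends to zero. For inner-product kernels on the sphere, this extends the Wishart-plus-Wigner equivalence from spectra to algorithms at every scaling $n\asymp d^\ell$, including for sparse and quantized kernels.

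## 1 Introduction

A kernel matrix $K$ is usually accessed through an iteration. Kernel logistic regression is a concrete example. Each gradient step multiplies the current coefficients by $K$ and passes the result, together with the labels, through the derivative of the loss. Approximate message passing (AMP) and retrieval in associative memories have the same form. The analysis is difficult because all entries of $K$, and the labels too, are functions of the same $n$ data points.

One successful approach replaces $K$ by a simpler random matrix. When the sample size $n$ is proportional to the dimension $d$, an inner-product kernel matrix has the spectrum of a shifted Wishart matrix plus an independent Wigner matrix (Cheng and Singer, 2013; Fan and Montanari, 2019). Liao, Couillet and Mahoney (2021) use this structure to design sparse and quantized kernels for spectral clustering. Lu and Yau (2025) and Dubova et al. (2023) extend the spectral equivalence to $n\asymp d^\ell$. Related results cover minimizers of the empirical risk with random features (Hu and Lu, 2023; Montanari and Saeed, 2022), although a non-Gaussian correction is needed at $n\asymp d^2$ (Wen et al., 2025).

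Whether the equivalence extends to *nonlinear iterations* has, to our knowledge, remained open. Treating a nonlinear kernel as a linear one plus noise goes back to Sompolinsky (1986), and a dynamical version for random features was recently put forward in arXiv:2612.38108. Rigorous universality results for iterations mostly require independent entries (Bayati et al., 2015; Chen and Lam, 2021; Celentano et al., 2021; Han, 2025) or invariance under random signs (Dudeja et al., 2023; Wang et al., 2024). Some kernel matrices have this invariance, but labels that depend on the data generally break it. Gorini et al. (2026) treat further random and deterministic matrices through their traffic distributions. Nguyen, Lu and Sen (2026) treat rank-one quadratic sensing, with quantitative bounds and nonseparable updates that we do not cover.

In this paper we assume neither independence between entries nor any symmetry of the data. Our results are as follows.

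1. For kernels on an arbitrary probability space, normalized as in Assumption 1, we give deterministic equations for first-order methods, and we prove that:

   (a) they are correct, in and out of sample, when a fourth moment $\Delta_n$ vanishes (Theorem 1);

   (b) when $\Delta_n$ does not vanish, they already fail for a two-step method (Theorem 2).

2. We apply the criterion to obtain:

   (a) the test error of kernel gradient descent and of regularized kernel logistic regression, with no model for the features or labels (Proposition 1);

   (b) the Wishart-plus-Wigner equivalence for algorithms at every scaling $n\asymp d^\ell$, with the correction required by labels (Proposition 2);

   (c) a ranking of quantized kernels that holds for all first-order methods at once (Proposition 3).

The proof expands the iterates in polynomials indexed by trees, as Bayati et al. (2015) and Jones and Pesenti (2025) do for independent entries. Here the independent objects are the vertices of the trees, so we use stochastic integrals over the sample. We show that $\Delta_n$ controls every error term in this expansion.

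## 2 System model and preliminaries

**Basic setup.** Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$ on a standard Borel space. A point $x$ contains everything attached to a sample: its features, its label, and any private randomness. For a symmetric measurable $k$, let $K_{ij}=k(x_i,x_j)1_{i\ne j}$. A *first-order method* (Celentano et al., 2020) is an iteration

$$u_i^t=F_t(x_i;h_i^1,\dots,h_i^{t-1}),\qquad h^t=Ku^t,\qquad t=1,\dots,t_0. \tag{1}$$

The horizon $t_0$ is fixed, and everything else may depend on $n$. We call a function $F(x;h)$ *admissible* if it is measurable, is $C^2$ in $h$, and is bounded together with its first two $h$-derivatives, uniformly in $x$ and $n$. A method is admissible if each $F_t$ is.

Put $\lambda=n\mu$ and

$$Tg(x)=\int k(x,y)g(y)\,\lambda(dy),\qquad (A\star A')(x,z)=\int A(x,y)A'(y,z)\,\lambda(dy).$$

Products and powers of kernels without $\star$ are entrywise. For a function $a$, we write $(aA)(x,y)=a(x)A(x,y)$.

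**Assumption 1.** For a constant $B\ge1$, we have $\sup|k|\le B$, $\ \sup_x\|k(x,\cdot)\|_{L^2(\lambda)}\le B$, and $\|T\|_{\rm op}\le B$.

The last two bounds keep the fluctuation and the mean of $h_i^t$ of order one. The quantity that decides the behavior of (1) is

$$\Delta_n=n\,\mathbb E\big[k(x_1,x_2)^4+(k\star k)(x_1,x_2)^4\big]. \tag{2}$$

**Mean-field equations.** For each $x$, let $\xi\sim\mathcal N(0,\Sigma(x))$ in $\mathbb R^{t_0}$, and define functions of $(x;\xi)$ by

$$U_t=F_t(x;H_1,\dots,H_{t-1}),\qquad H_t=m_t(x)+\xi_t+\sum_{s<t}R_{ts}(x,x)U_s. \tag{3}$$

With expectations over $\xi$ only, let $\chi_{ts}(x)=\mathbb E\,\partial_{\xi_s}U_t$ and $Q_{ts}(x)=\mathbb E\,U_tU_s$. The remaining quantities are

$$
\begin{aligned}
&m_t=T[\mathbb EU_t],\qquad R_{tt}=k,\qquad R_{ts}=\sum_{r=s}^{t-1}k\star(\chi_{tr}R_{rs})\quad(s<t),\\
&\Sigma_{tt'}(x)=\sum_{s\le t,\ s'\le t'}\int R_{ts}(x,y)\,Q_{ss'}(y)\,R_{t's'}(x,y)\,\lambda(dy).
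\end{aligned}\tag{4}
$$

This is a forward recursion, since $U_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. By induction, $U_t$ is admissible, $R_{ts}$ is bounded, and $\Sigma(x)$ is bounded and positive semidefinite. Static equations with a similar dependence on $x$ were derived heuristically by Malzahn and Opper (2005).

**Orthogonal polynomials.** Our main example is $x=(z,y)$, where $z$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, the label $y$ has *any* conditional law given $z$, and

$$k(x,x')=n^{-1/2}f\big(\langle z,z'\rangle/\sqrt d\big). \tag{5}$$

The function $f$ may be discontinuous and may depend on $n$. Write $f=\sum_ja_jq_j$ in the orthonormal polynomials for the law of $\langle z,z'\rangle/\sqrt d$, and let $\nu=\sum_ja_j^2$. Let $\Pi_j$ be the projection onto the spherical harmonics of degree $j$ in $z$, a space of dimension $N_j$. The Funk–Hecke formula gives

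$$T=\sum_j\theta_j\Pi_j,\qquad \theta_j=a_j\sqrt{n/N_j}.$$

## 3 Main technical results

Our first result says that (3)–(4) form a deterministic equivalent for the iteration. It also covers the out-of-sample fields $h^t(x)=\sum_jk(x,x_j)u_j^t$. Appendices A.1–A.3 contain the proof.

**Theorem 1 (Deterministic equivalent).** *Let Assumption 1 hold and let $\Delta_n\to0$. For every admissible method and every admissible $\psi$, in probability,*

$$\frac1n\sum_{i=1}^n\psi(x_i;h_i^1,\dots,h_i^{t_0})-\int\mathbb E\,\psi(x;H_1,\dots,H_{t_0})\,d\mu\to0, \tag{6}$$

$$\int\psi\big(x;h^1(x),\dots,h^{t_0}(x)\big)\,d\mu-\int\mathbb E\,\psi\big(x;m(x)+\xi\big)\,d\mu\to0. \tag{7}$$

Thus each field consists of a deterministic function of the data point, a Gaussian fluctuation, and a memory term. An algorithm that subtracts the memory term is an AMP algorithm with Onsager coefficients $R_{ts}(x,x)$, and (4) is its state evolution.

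**Necessity of the condition.** The hypothesis on $\Delta_n$ cannot be weakened, as we prove in Appendix A.4.

**Theorem 2 (Converse).** *Let Assumption 1 hold, and give each point an independent uniform mark in $\{\pm1\}\times\{1,2,3\}$. If (6) holds for all admissible two-step methods and test functions, which may use the marks, then $\Delta_n\to0$.*

The two theorems are in the spirit of the fourth-moment theorem of Nualart and Peccati (2005). The pair $k$, $k\star k$ also appears in the central limit theorem of Hall (1984) for a single degenerate U-statistic.

**Positive semidefinite kernels.** For these kernels, the second term of (2) is redundant.

**Corollary 1.** *Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ in a separable Hilbert space, with $\sup\|\phi\|=O(1)$ and $\|\mathbb E\,\phi\otimes\phi\|_{\rm op}=O(1/n)$. Then Assumption 1 holds, and $\Delta_n\to0$ if and only if $n\,\mathbb E\,k(x_1,x_2)^4\to0$.*

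For example, take linear features $\phi=z/\sqrt d$ with $n\asymp d$, $\|z\|^2=O(d)$ and $\|\mathbb Ezz^{\mathsf T}\|_{\rm op}=O(1)$. The condition becomes $\mathbb E\langle z,z'\rangle^4=o(d^3)$. Gaussian data give $O(d^2)$, so there is room for strong dependence between coordinates.

## 4 Performance of kernel algorithms

We first treat gradient descent on general data. We then compare inner-product kernels with Gaussian models and use the comparison to rank quantizers. The proofs, including that of Corollary 1, are in Appendix A.5.

### 4.1 Test error of kernel gradient descent

Consider the objective

$$J(g)=\sum_i\mathcal L(x_i;g(x_i))+\frac\rho2\|g\|_{\mathcal H}^2$$

on the reproducing kernel Hilbert space of $k$, with fixed $\rho\ge0$. Suppose that $\mathcal L'=\partial_g\mathcal L$ is admissible, as it is for the logistic loss. Gradient descent from $g^1=0$, with step sizes $\gamma_t$ independent of $n$, produces $g^t=\sum_iu_i^tk(\cdot,x_i)$, where

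$$u_i^{t+1}=(1-\gamma_t\rho)u_i^t-\gamma_t\mathcal L'\big(x_i;h_i^t+k(x_i,x_i)u_i^t\big). \tag{8}$$

This is an admissible method. For an admissible test loss $\psi$, let $\mathcal E_t=\int\mathbb E\,\psi(x;m_t(x)+\xi_t)\,d\mu$.

**Proposition 1 (Test error).** *Under the conditions of Corollary 1, with $n\,\mathbb Ek^4\to0$, we have $\int\psi(x;g^t(x))\,d\mu-\mathcal E_t\to0$ in probability. If moreover $\mathcal L$ is convex, $\rho>0$ and $\gamma_t=1/(\rho t)$, then the minimizer $\hat g$ of $J$ satisfies, for every $\delta>0$,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \Pr\Big(\Big|\int\psi(x;\hat g(x))\,d\mu-\mathcal E_t\Big|>\delta\Big)=0.$$

### 4.2 Comparison to Wishart and Wigner matrices

Consider (5) with $n\asymp d^\ell$ for an integer $\ell\ge1$. Assumption 1 then reads

$$\|f\|_\infty=O(\sqrt n),\qquad \nu=O(1),\qquad \theta_j=O(1)\ \text{ for }j<\ell. \tag{9}$$

Any fixed bounded $f$ qualifies once its components of degree below $\ell$, which would create diverging eigenvalues, are removed or scaled down. Put $\nu_>=\sum_{j>\ell}a_j^2$.

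**Proposition 2 (Equivalence principle for algorithms).** *Under (9), $\Delta_n\to0$ if and only if $\mathbb Ef^4=o(n)$. In that case the following hold.*

*(a) For any labels, Theorem 1 remains true with $R_{ts}(x,x)$, $s<t$, replaced by constants $\Gamma_{ts}$, and with (4) replaced by*

$$m_t=\sum_{j\le\ell}\theta_j\Pi_j[\mathbb EU_t],\qquad \Gamma=a_\ell^2\,\bar\chi G+\nu_>\bar\chi,\qquad \Sigma=a_\ell^2\,G\bar QG^{\mathsf T}+\nu_>\bar Q. \tag{10}$$

*Here $\bar\chi=\int\chi\,d\mu$, $\ \bar Q=\int Q\,d\mu$ and $G=(I-\theta_\ell\bar\chi)^{-1}$.*

*(b) For any labels, the averages in (6) change by $o(1)$ in probability if the components of $K$ of degree above $\ell$ are replaced by $\sqrt{\nu_>/n}\,W$. Here $W$ is an independent symmetric matrix of i.i.d. uniform signs with zero diagonal.*

*(c) Suppose also that $a_j=0$ for $j<\ell$, that $y$ is independent of $z$, and that $F_t$ and $\psi$ depend on $x$ only through $y$. Then the same is true if all off-diagonal entries of $K$ are replaced by*

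$$a_\ell\frac{\langle g_i,g_j\rangle}{\sqrt{nN_\ell}}+\sqrt{\frac{\nu_>}n}\,W_{ij},$$

*where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^{N_\ell}$, rescaled to norm $\sqrt{N_\ell}$.*

Part (c) is the algorithmic counterpart of the spectral principle of Lu and Yau (2025). Part (a) shows what labels add. If $y$ depends on one coordinate of $z$, then $m_t$ is a polynomial of degree at most $\ell$ in that coordinate, which need not be Gaussian. A correction of this kind was found by Wen et al. (2025) for random-feature minimizers at $\ell=2$.

**Remark 1 (Sparse graphs).** Let $n\asymp d$, and connect two points when their inner product exceeds a threshold chosen to give edge probability $p\in[1/n,1/2]$. The centered indicator divided by $\sqrt p$ satisfies (9) and has $\mathbb Ef^4\asymp1/p$. The mean-field equations therefore hold for all admissible methods exactly when the average degree $np$ diverges, however slowly.

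### 4.3 Optimally quantized kernels

**Proposition 3 (Ranking of kernels).** *Let $f$ and $\tilde f$ satisfy (9) and have fourth moments $o(n)$. Suppose that they share $a_0,\dots,a_\ell$ and that $\tilde\nu_>\le\nu_>$. For every label distribution and every admissible method run with $f$, there is an admissible randomized method run with $\tilde f$ that gives the same empirical averages of admissible functions of $(x_i;u_i^1,\dots,u_i^{t_0})$, up to $o(1)$ in probability.*

When $n\asymp d$, odd kernels with $a_1\neq0$ can be rescaled to have $a_1=1$. They are then ranked by the single number $\nu/a_1^2$. For the quantizer $\operatorname{sign}(t)1_{|t|>\sqrt2s}$, Liao, Couillet and Mahoney (2021, Proposition 2) show that the Gaussian limit of this ratio is minimized at $s\approx0.43$, and deduce optimality for spectral clustering. In model (5), Proposition 3 shows that this threshold is optimal for the whole class of admissible methods and for every labeling rule.

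## 5 Concluding remarks

Under Assumption 1, a single fourth moment decides whether first-order methods on a kernel matrix obey Gaussian mean-field equations. The geometry of the data matters only when simplifying those equations. Our results are asymptotic, and they concern bounded updates and a fixed number of steps. Convergence rates, growing horizons and spectral initializations require further work. So does extending Proposition 1 to kernels with population eigenvalues much larger than $1/n$.

## A Proofs and related discussions

Integrals without a stated measure are with respect to $\lambda$. Constants $C$ do not depend on $n$ or $x$, and "bounded" always means uniformly in $n$. For a vector $e$, put $\|e\|_{(p)}=(n^{-1}\sum_i|e_i|^p)^{1/p}$.

### A.1 Stability of the iteration

Assumption 1 does not bound $\|K\|_{\rm op}$. The following weaker estimate is enough, and it does not use $\Delta_n$.

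**Lemma 1.** *Let $K$ be the kernel matrix of a pool of $4n$ i.i.d. points, and let $\Lambda=\sup_{e\neq0}\|Ke\|_{(1)}/\|e\|_{(4)}$. Then $\mathbb E\Lambda\le C$.*

*Proof.* Put $v_j=k(\cdot,x_j)\in L^2(\lambda)$. Then $\|v_j\|\le B$ and $\mathbb E\langle g,v_j\rangle^2\le B^2\|g\|^2/n$. For $n^{-1/2}\le a\le B$, let

$$N(a)=\max_{\|g\|=1}\#\{j:|\langle g,v_j\rangle|\ge a\}.$$

We bound $N(a)$ by sample compression with the perceptron (Novikoff, 1962; Littlestone and Warmuth, 1986). Given a unit vector $g$, change the signs of the counted vectors so that $\langle g,v_j\rangle\ge a$. Start from $w=0$. While some counted vector has $\langle w,v_j\rangle\le B^2$, add it to $w$. After $s$ steps,

$$sa\le\|w\|\le B\sqrt{3s}.$$

The procedure therefore stops within $q=\lfloor3B^2/a^2\rfloor$ steps, with $\|w\|\le3B^2/a$. Every counted vector then satisfies $|\langle w,v_j\rangle|>a\|w\|/3$.

The output is $w=\sum_jc_jv_j$ for an integer vector $c$ with $\|c\|_1\le q$. There are at most $\exp(Cq\log(2+n/q))$ such vectors. Fix one, and condition on the points in its support. By Chebyshev's inequality, the other points satisfy $|\langle w,v_j\rangle|>a\|w\|/3$ independently with probability at most $9B^2/(na^2)$. Their number $X_c$ thus has $\mathbb Ee^{X_c}\le e^{Cq}$. Since $N(a)\le q+\max_cX_c$, we obtain

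$$\mathbb EN(a)\le Ca^{-2}\log(2+na^2).$$

Summing over the levels $a=2^ln^{-1/2}$, and bounding smaller terms trivially, gives

$$\mathbb E\sup_{\|g\|=1}\sum_j|\langle g,v_j\rangle|^{4/3}\le Cn^{1/3}.$$

By the inequalities of Hölder and Jensen,

$$\mathbb E\sup_{\|e\|_{(4)}\le1}\Big\|\sum_je_jv_j\Big\|\le C\sqrt n. \tag{11}$$

Now $K$ is four times the average, over subsets $I$ of the pool, of its restriction to $I\times I^c$. Fix $I$ and condition on the points in $I^c$. The restricted rows $K_i$, $i\in I$, are then i.i.d. Also, $\|e\|_{(4)}\le1$ implies $\|e\|_2\le C\sqrt n$. Symmetrization and contraction, with independent signs $\varsigma_i$, give

$$\mathbb E\sup_{\|e\|_{(4)}\le1}\sum_{i\in I}|\langle K_i,e\rangle|
\le4\sqrt n\ \mathbb E\sup_{\|e\|_{(4)}\le1}\Big\|\sum_{j\notin I}e_jv_j\Big\|
+C\sqrt n\ \mathbb E\Big\|\sum_{i\in I}\varsigma_iK_i\Big\|_2 .$$

Both terms are $O(n)$, by (11) and by $\mathbb Ek^2\le B^2/n$. ∎

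If $u^t$ and $\hat u^t$ result from applying an admissible $F_t$ to fields $h$ and $\hat h$, then $|u_i^t-\hat u_i^t|^4\le C\sum_{s<t}|h_i^s-\hat h_i^s|$. Hence

$$\|K(u^t-\hat u^t)\|_{(1)}\le C\Lambda\Big(\sum_{s<t}\|h^s-\hat h^s\|_{(1)}\Big)^{1/4}. \tag{12}$$

**Changing a few points.** Run a method on two subsets of the pool, setting $u=0$ outside the subset in use. If the subsets differ in $D$ points, then (12) holds with $D/n$ added inside the parentheses. By induction, if $D/n\to0$ in probability, the two sets of fields agree asymptotically in $\|\cdot\|_{(1)}$ over the whole pool.

We may therefore replace the sample size by an independent Poisson variable of mean $n$. From now on, the sample is a Poisson process $\eta$ of intensity $\lambda$. Adding unused continuous marks makes $\lambda$ non-atomic.

### A.2 Tree fields

Throughout this subsection, $\Delta_n\to0$.

**Kernels and weights.** Let $\mathcal K$ be the class of sequences of kernels obtained from $k$ by a fixed finite number of sums, $\star$-products, and multiplications by bounded functions of either argument. Write $k_x=k(x,\cdot)$. Each $A\in\mathcal K$ is a finite sum of terms

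$$a(x)k(x,y)b(y)\qquad\text{or}\qquad a(x)\langle k_x,Dk_y\rangle b(y),$$

with $a$, $b$ and $\|D\|_{\rm op}$ bounded. So $A$ has bounded entries, bounded $L^2$ norms of rows and columns, and bounded operator norm. The class is closed under transposition.

With $\Phi=\int k_x^{\otimes4}\,\lambda(dx)$, we have

$$\iint\langle k_x,Dk_y\rangle^4=\langle\Phi,D^{\otimes4}\Phi\rangle\le\|D\|_{\rm op}^4\|\Phi\|^2=\|D\|_{\rm op}^4\iint(k\star k)^4. \tag{13}$$

Therefore $\iint A^4\le Cn\Delta_n$ for *every* $A\in\mathcal K$.

Call a nonnegative kernel a *weight* if its entries, row integrals and column integrals are bounded. Weights are closed under sums, transposition and $\star$. They have bounded operator norm by the Schur test. If $A,A'\in\mathcal K$, then $|AA'|$ is a weight.

For $A,A_1,\dots,A_j\in\mathcal K$ and any weight $w$,

$$\iint|A|\,w=o(n),\qquad \iint(A_1^2\star\cdots\star A_j^2)\,w=o(n). \tag{14}$$

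Indeed, Hölder's inequality bounds the first integral by $(\iint A^4w)^{1/4}(\iint w)^{3/4}\le Cn\Delta_n^{1/4}$. The second equals $\iint A_1^2w'$ for another weight $w'$, and $A_1^2\le C|A_1|$.

**Poisson integrals.** For a bounded function $f$ of $p$ points, let $I_p(f)$ be its multiple Wiener–Itô integral against $\eta-\lambda$. We use the following standard facts (Last, 2016; Last and Penrose, 2017, Chapters 4 and 12). Here $\eta\pm x$ means adding or removing a point.

- **(P1) Mecke formula.** $\mathbb E\sum_{x\in\eta}g(x;\eta-x)=\int\mathbb Eg(x;\eta)\,\lambda(dx)$.
- **(P2) Moments.** $\mathbb E\prod_iI_{p_i}(f_i)$ is a sum over partitions of all the variables into blocks of size at least two, each containing at most one variable of each $f_i$. The summand is the integral of $\prod_if_i$ with the variables in each block identified. In particular, $\mathbb EI_p(f)^2\le p!\,\|f\|^2$.
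- **(P3) Products.** $I_p(f)I_q(g)$ is a sum over partial matchings of the variables of $f$ with those of $g$, and over subsets of the matched pairs. Matched variables are identified, those in the subset are integrated against $\lambda$, and the multiple integral is applied to all remaining variables.
- **(P4) Sums over the sample.** $\sum_{y\in\eta}I_p(f(y,\cdot);\eta-y)=I_{p+1}(f)+I_p\big(\int f(y,\cdot)\,\lambda(dy)\big)$.
- **(P5) Adding a point.** $I_p(f;\eta+x)=I_p(f)+\sum_{v=1}^pI_{p-1}(f|_{y_v=x})$.

**Trees.** Let $\sigma$ be a fixed rooted tree with $p$ non-root vertices. Give it a kernel $A_{vv'}\in\mathcal K$ on each edge and a bounded function $a$ at the root. With $y_{\rm root}=x$, define

$$f_\sigma(x;y)=a(x)\prod_{v\to v'}A_{vv'}(y_v,y_{v'}),\qquad Z_\sigma(x;\eta)=I_p(f_\sigma(x;\cdot)).$$

A *branch* consists of an edge at the root and everything below it. If there is a branch, we absorb $a$ into it. Let $\mathcal P_b$ be the set of finite sums of fields $Z_\sigma$ with $b$ branches, and let $\mathcal P=\sum_b\mathcal P_b$. The elements of $\mathcal P_0$ are bounded deterministic functions.

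For a non-root vertex $v$, let $\pi_v$ be the $\star$-product of the squared kernels along the path from the root to $v$. Removing leaves one at a time gives

$$\|f_\sigma(x;\cdot)\|\le C,\qquad \int f_\sigma^2\prod_{v'\ne v}\lambda(dy_{v'})\le C\pi_v(x,y_v). \tag{15}$$

The second bound also holds if some variables off this path are frozen instead of integrated.

For a one-branch tree with root edge $A$, the Gram kernel

$$G_\sigma(x,x')=\langle f_\sigma(x;\cdot),f_\sigma(x';\cdot)\rangle$$

equals $A\star(bA^{\mathsf T})$ for a bounded function $b$. Hence $G_\sigma\in\mathcal K$.

For $A\in\mathcal K$, let $\mathsf S_A:\mathcal P\to\mathcal P_1$ be the operation that attaches a new root by an edge $A$. By (P4),

$$\mathsf S_AP(x)=\sum_{y\in\eta}A(x,y)P(y;\eta-y)-\int A(x,y)P(y;\eta)\,\lambda(dy).$$

We write $P\approx P'$ if $\int\mathbb E(P-P')^2d\mu\to0$.

**Lemma 2 (Moments and averages).** *Every $P\in\mathcal P$ has bounded moments of every order, uniformly in $x$. Moreover,*

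$$\frac1n\sum_{x\in\eta}P(x;\eta-x)-\int\mathbb EP\,d\mu\to0\quad\text{in }L^2.$$

*Neither statement needs $\Delta_n\to0$.*

*Proof.* Each term of (P2) glues copies of a tree into a directed multigraph with a common root. Every non-root vertex belongs to at least two copies, so two arc-disjoint paths lead to it from the root. By the theorem of Edmonds (1973), a directed multigraph with this property contains two arc-disjoint spanning trees directed away from the root. Bound the kernels on all other arcs by their suprema, apply Cauchy–Schwarz to these two trees, and use (15). This bounds the moments.

By (P4), the average of $Z_\sigma$ is

$$n^{-1}I_{p+1}(f_\sigma)+n^{-1}I_p\Big(\int f_\sigma(x;\cdot)\,\lambda(dx)\Big).$$

The first term has second moment $O(1/n)$. If $p=0$, the second term is $\int a\,d\mu$. Otherwise, for any branch $\sigma_1$, its second moment is at most $Cn^{-2}\iint|G_{\sigma_1}|=O(n^{-1/2})$. ∎

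By Hölder's inequality, for polynomials in tree fields the relation $\approx$ implies convergence in every $L^q$ with $q<\infty$. It is therefore preserved by products.

**Lemma 3 (Gaussian calculus).** *Let $\zeta_1,\dots,\zeta_q\in\mathcal P_1$ satisfy $\mathbb E\zeta\zeta^{\mathsf T}\approx V$, where $V(x)$ is bounded and positive semidefinite. Let $p(x;\xi)$ be a polynomial in $\xi$ with bounded degree and coefficients. Then, for some $P'\in\sum_{b\ge2}\mathcal P_b$,*

$$p(x;\zeta)\approx\mathbb E_Vp+\sum_r(\mathbb E_V\partial_rp)\,\zeta_r+P',$$

*where $\mathbb E_V$ is expectation under $\mathcal N(0,V(x))$. In particular, $\mathbb Ep(x;\zeta)\approx\mathbb E_Vp$.*

*Proof. Step 1: splitting a branch.* Let $\sigma$ have one branch, and split its non-root vertices into two nonempty parts. View $f_\sigma(x;\cdot)$ as an operator between the corresponding $L^2$ spaces. We claim that

$$\int\|f_\sigma(x;\cdot)\|_{\rm op}^4\,d\mu\to0. \tag{16}$$

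The non-root vertices are connected, so some edge joins the two parts. Choose a deepest such edge $v\to v'$. The whole subtree at $v'$ then lies in one part.

Integrate two copies of $f_\sigma$ over the variables of that part. The resulting Gram kernel factors as

$$G(y_v,y_v')\,g_0(y,y').$$

Here $G\in\mathcal K$ comes from the chosen edge and the subtree below it, and $g_0$ is the Gram kernel of the rest of the tree. Since $g_0(y,y')^2\le g_0(y,y)g_0(y',y')$, the Hilbert–Schmidt bound and (15) give

$$\|f_\sigma(x;\cdot)\|_{\rm op}^4\le C\iint G(z,z')^2\pi_v(x,z)\pi_v(x,z')\,\lambda(dz)\lambda(dz').$$

The $\mu$-average of the right side is $Cn^{-1}\iint G^2\,(\pi_v^{\mathsf T}\star\pi_v)$. This tends to zero by (14), which proves (16).

*Step 2: multiplying by a branch.* Let $\tau$ have branches $\tau_1,\dots,\tau_b$, and let $\vee$ denote joining trees at their roots. We claim that

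$$Z_\tau Z_\sigma\approx Z_{\tau\vee\sigma}+\sum_{i=1}^b\mathbb E[Z_{\tau_i}Z_\sigma]\,Z_{\tau\setminus\tau_i}. \tag{17}$$

Apply (P3). The empty matching gives the first term. For a nonempty matching, let $S$ be the set of matched vertices that are not integrated out.

Suppose $S\ne\emptyset$, and choose $v\in S$ with no proper $\sigma$-ancestor in $S$. Apply Cauchy–Schwarz in the integrated variables. Then apply (15), first to $\sigma$ with the other variables of $S$ frozen, and then to $\tau$. This bounds the squared norm of the resulting kernel by

$$C\int\pi_v^\sigma(x,y)\pi_v^\tau(x,y)\,\lambda(dy),$$

whose $\mu$-average vanishes by (14).

Suppose $S=\emptyset$. There are four cases.

- If only part of $\sigma$ is matched, apply (16) to its matched and unmatched vertices. The term is negligible.
- If only part of some $\tau_i$ is matched, apply (16) to $\tau_i$. The term is negligible because $f_\tau$ is the tensor product of its branches.
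- If all of $\sigma$ is matched to two or more whole branches, then $f_\sigma$ is paired with a tensor product. This term is also negligible by (16).
- If all of $\sigma$ is matched to one whole branch $\tau_i$, summing over the bijections gives the $i$-th term of (17).

*Step 3: Hermite expansion.* Extend (17) multilinearly. It becomes the recursion

$$\mathrm{He}_{r_1\dots r_b}\,\xi_r=\mathrm{He}_{r_1\dots r_br}+\sum_iV_{r_ir}\,\mathrm{He}_{r_1\dots\widehat{r_i}\dots r_b}$$

that defines the Hermite polynomials with covariance $V$. By induction, $\mathrm{He}_{r_1\dots r_b}(\zeta)$ is $\approx$ the join of $\zeta_{r_1},\dots,\zeta_{r_b}$, which lies in $\mathcal P_b$. The lemma now follows from the polynomial identity

$$p=\sum_b\frac1{b!}\sum_{r_1,\dots,r_b}\mathbb E_V[\partial_{r_1}\cdots\partial_{r_b}p]\ \mathrm{He}_{r_1\dots r_b},$$

which is valid even if $V$ is singular. ∎

**Lemma 4 (Covariances).** *For $A,A'\in\mathcal K$ and $P,P'\in\mathcal P$,*

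$$\mathbb E[\mathsf S_AP\ \mathsf S_{A'}P']\approx\int A(x,y)A'(x,y)\,\mathbb E[P(y)P'(y)]\,\lambda(dy).$$

*Proof.* Take $P$ and $P'$ to be single trees and apply (P2). The bijections that match the two children of the new roots give the right side. Any other bijection contributes

$$\iint A(x,y)N(y,z)A'(x,z)\,\lambda(dy)\lambda(dz).$$

By Cauchy–Schwarz and (15), $N(y,z)^2\le C\pi_v(y,z)\pi_{v'}(z,y)$ for a vertex $v$ of $P$ and a vertex $v'$ of $P'$. Hence $\|N\|_{\rm HS}^2=o(n)$ by (14). The squared $L^2(\mu)$ norm of the contribution is at most $Cn^{-1}\|N\star A'^{\mathsf T}\|_{\rm HS}^2=o(1)$. ∎

A field $P$ defines the vector with entries $P(x_i;\eta-x_i)$. Multiplying this vector by $K$ gives the vector defined by the field

$$\mathsf KP(x;\eta)=\sum_{y\in\eta}k(x,y)P(y;\eta+x-y).$$

**Lemma 5 (Multiplication by $K$).**

$$\mathsf KP\approx\mathsf S_kP+\begin{cases}TP,&P\in\mathcal P_0,\\ \mathsf S_{k\star A}P'+(k\star A)(x,x)P',&P=\mathsf S_AP',\\ 0,&P\in\mathcal P_b,\ b\ge2.\end{cases}$$

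*Proof.* Let $P=Z_\sigma$ have branches $\sigma_1,\dots,\sigma_b$. The case $b=0$ is (P4). For $b\ge1$ and a non-root vertex $v$, put

$$g_v=k(x,y)f_\sigma(y;\cdot)|_{y_v=x}.$$

By (P4) and (P5),

$$\mathsf KP=\mathsf S_kP+\int k(x,y)P(y)\,\lambda(dy)+\sum_vI_p(g_v)+\sum_vI_{p-1}\Big(\int g_v\,\lambda(dy)\Big).$$

*The second term.* For $b=1$ it equals $\mathsf S_{k\star A}P'$. For $b\ge2$ its mean square is at most

$$Cn^{-1}\iint|k\star k|\,|G_{\sigma_1}G_{\sigma_2}|,$$

which vanishes by (14).

*The third term.* By (15), $\|g_v\|^2\le C\int k(x,y)^2\pi_v(y,x)\,\lambda(dy)$. The $\mu$-average vanishes by (14).

*The fourth term, for $b\ge2$.* Say that $v\in\sigma_1$, and put $w(x,y)=|k(x,y)|\,\pi_v(y,x)^{1/2}$. This is a weight, since $w\le k^2+\pi_v^{\mathsf T}$. By (15),

$$\Big\|\int g_v\,\lambda(dy)\Big\|^2\le C\iint w(x,y)w(x,y')\,|G_{\sigma_2}(y,y')|\,\lambda(dy)\lambda(dy').$$

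The $\mu$-average vanishes by (14).

*The fourth term, for $b=1$.* Write $P=\mathsf S_AP'$. If $v$ is the child of the root, the summand is exactly $(k\star A)(x,x)P'$. For any other $v$, the squared norm of its kernel is at most

$$C\int(k\star A)(x,z)^2\pi'_v(z,x)\,\lambda(dz),$$

where $\pi'_v$ is computed in the tree of $P'$. The $\mu$-average again vanishes by (14). ∎

### A.3 Proof of Theorem 1

We may treat $\psi$ as one more update $F_{t_0+1}$. For (6), it therefore suffices to show that, for each $t$,

$$\frac1n\sum_iu_i^t-\int\mathbb EU_t\,d\mu\to0\quad\text{in probability}.$$

**Polynomial approximation.** Fix $\varepsilon>0$, and let $B'=1+\sup_{n,x}\|\Sigma(x)\|_{\rm op}$. There are polynomials $p_t(x;\xi_1,\dots,\xi_{t-1})$ with bounded degree and coefficients, and a fixed polynomial $M(\xi)$, such that

$$|U_t-p_t|+|\nabla U_t-\nabla p_t|\le M,\qquad \mathbb E_VM^4\le\varepsilon^4\ \text{ whenever }\|V\|_{\rm op}\le B'. \tag{18}$$

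To construct them, convolve $U_t(x;\cdot)$ with a Schwartz mollifier at scale $1/a$ whose Fourier transform is supported in the ball of radius $a$. This changes the function and its gradient by at most $C/a$. By Bernstein's inequality, the directional derivatives of order $j$ of the result are at most $Ca^j$.

Let $p_t$ be the Taylor polynomial of the result at zero, of even degree $D$. The first bound in (18) then holds with

$$M=\frac Ca+\frac{Ca^{D+1}}{D!}|\xi|^D(1+|\xi|^2).$$

The Gaussian $L^4$ norm of $|\xi|^j$ is at most $(C\sqrt j)^j$. Choosing first $a$ and then $D$ large gives the second bound.

**Perturbed equations.** Keep the kernels $R_{ts}$ of (4). Define $\Sigma^\varepsilon$ recursively by the last line of (4), with $Q_{ss'}$ replaced by $Q^\varepsilon_{ss'}=\mathbb E_{\Sigma^\varepsilon}p_sp_{s'}$. Put $\chi^\varepsilon_{tr}=\mathbb E_{\Sigma^\varepsilon}\partial_rp_t$.

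Write $o_\varepsilon$ for a quantity that tends to zero with $\varepsilon$, uniformly in $n$ and $x$. By induction on $t$,

$$Q^\varepsilon-Q,\qquad\chi^\varepsilon-\chi,\qquad\mathbb E_{\Sigma^\varepsilon}p_t-\mathbb E_\Sigma U_t,\qquad\Sigma^\varepsilon-\Sigma\qquad\text{are all }o_\varepsilon. \tag{19}$$

For the inductive step, the block of $\Sigma^\varepsilon$ already constructed has norm at most $B'$ when $\varepsilon$ is small. Use (18) to replace each polynomial by the corresponding $U_s$ under this covariance. Then replace $\Sigma^\varepsilon$ by $\Sigma$, using admissibility and $\|V^{1/2}-V'^{1/2}\|_{\rm op}\le\|V-V'\|_{\rm op}^{1/2}$. This proves the first three bounds. The fourth follows from the row bounds on $R$.

**An approximate solution.** We construct $P_t\in\mathcal P$ and $\zeta_t\in\mathcal P_1$ recursively, maintaining $\mathbb E\zeta\zeta^{\mathsf T}\approx\Sigma^\varepsilon$. Given $\zeta_1,\dots,\zeta_{t-1}$, Lemma 3 provides $P_t\approx p_t(x;\zeta)$ with

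$$P_t-\mathbb E_{\Sigma^\varepsilon}p_t-\sum_{r<t}\chi^\varepsilon_{tr}\zeta_r\in\sum_{b\ge2}\mathcal P_b. \tag{20}$$

Set

$$\zeta_t=\sum_{s\le t}\mathsf S_{R_{ts}}P_s.$$

Lemma 3 applied to $p_sp_{s'}$ gives $\mathbb EP_sP_{s'}\approx Q^\varepsilon_{ss'}$ for $s,s'\le t$. Since $|R_{ts}R_{t's'}|$ is a weight, it acts boundedly on $L^2$. Lemma 4 therefore extends the covariance relation to time $t$.

By (18) and Lemma 3 applied to $M^4$,

$$\limsup_n\int\mathbb E\,|U_t(x;\zeta)-P_t|^4\,d\mu\le\varepsilon^4. \tag{21}$$

Next apply Lemma 5 to (20), noting that $\chi^\varepsilon_{tr}\zeta_r=\sum_{s\le r}\mathsf S_{\chi^\varepsilon_{tr}R_{rs}}P_s$. With $R^\varepsilon_{ts}=\sum_{r=s}^{t-1}k\star(\chi^\varepsilon_{tr}R_{rs})$, this yields

$$\mathsf KP_t\approx T[\mathbb E_{\Sigma^\varepsilon}p_t]+\mathsf S_kP_t+\sum_{s<t}\Big(\mathsf S_{R^\varepsilon_{ts}}P_s+R^\varepsilon_{ts}(x,x)P_s\Big).$$

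On the other hand, (3) gives

$$H_t(x;\zeta)=T[\mathbb E_\Sigma U_t]+\mathsf S_kP_t+\sum_{s<t}\Big(\mathsf S_{R_{ts}}P_s+R_{ts}(x,x)U_s(x;\zeta)\Big).$$

By (19), the entries and row norms of $R^\varepsilon_{ts}-R_{ts}$ are $o_\varepsilon$. Compare the first terms using $\|T\|_{\rm op}\le B$, the $\mathsf S$-terms using Lemma 4, and the last terms using (21). We obtain

$$\limsup_n\int\mathbb E\,|\mathsf KP_t-H_t(x;\zeta)|^2\,d\mu=o_\varepsilon. \tag{22}$$

**Comparison with the algorithm.** Let $\hat h^t$ and $\hat u^t$ be the vectors defined by the fields $H_t(x;\zeta)$ and $U_t(x;\zeta)$. We also write $P_t$ for the vector defined by that field. Then $\hat u_i^t=F_t(x_i;\hat h_i^1,\dots,\hat h_i^{t-1})$ exactly.

Put $D_t=\|h^t-\hat h^t\|_{(1)}$. When the sample has at most $4n$ points, an event of probability tending to one, (12) gives

$$D_t\le C\Lambda\Big(\sum_{s<t}D_s\Big)^{1/4}+\Lambda\|\hat u^t-P_t\|_{(4)}+\|KP_t-\hat h^t\|_{(1)}.$$

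Lemma 1 controls $\Lambda$. Through (P1), the bounds (21) and (22) control the last two norms. By induction,

$$\lim_{\varepsilon\to0}\limsup_n\Pr(D_t>\delta)=0\qquad\text{for every }\delta>0.$$

In the same iterated limit, $\|u^t-P_t\|_{(1)}\to0$ in probability. By Lemma 2 and (19), the average of $P_t$ differs from $\int\mathbb EU_t\,d\mu$ by $o_\varepsilon$ plus a term that vanishes in probability. This proves (6).

**New points.** Apply (6) to $2n$ points, each independently marked *active* with probability $1/2$, and set $F_t=0$ on inactive points. The active intensity is $\lambda$, so the quantities $m$, $\Sigma$ and $R$ in (4) are unchanged. Inactive points have $H=m+\xi$.

By Appendix A.1, we may change the number of active points to exactly $n$. The inactive points are independent of the active ones, so their empirical average concentrates around the first integral in (7). This proves (7). ∎

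### A.4 Proof of Theorem 2

Appendix A.1 and Lemma 2 do not use $\Delta_n$, so they remain available and we work with the Poisson sample. Write $(\varsigma,c)$ for the mark. For $L\ge1$, consider the admissible method

$$u^1=\varsigma\,1_{c=1},\qquad u^2=L\tanh(h^1/L)\,1_{c=2}.$$

By symmetry, $m_1=m_2=0$. On points with $c=3$ there is no memory term, so (3) predicts centered Gaussian fields. Their variances are bounded uniformly in $L$, because $|\chi_{21}|\le1$, $Q_{11}\le1$ and $Q_{22}\le B^2$.

Let $\eta_1$ and $\eta_2$ be the points with $c=1$ and $c=2$. These are independent Poisson processes, each of intensity $\lambda/3$ in the unmarked variable. Without the truncation, the two fields at a point $x$ of class 3 would be

$$Y_1=\sum_{z\in\eta_1}\varsigma_zk(x,z),\qquad Y_2=\sum_{z\in\eta_1}\varsigma_zw(z),\qquad w(z)=\sum_{y\in\eta_2}k(x,y)k(y,z).$$

By (P4), both belong to $\mathcal P$, so all their moments are bounded.

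We have $|L\tanh(s/L)-s|\le|s|^3/L^2$. By Lemma 1, the truncation changes the second field by $O(L^{-2})$ in $\|\cdot\|_{(1)}$, in probability, uniformly in $n$.

Take expectations in (6) for test functions $a(x)1_{c=3}\psi(h^t)$, and use (P1). Choose $a(x)$ to be the sign of the difference between the true and predicted conditional expectations. We find that $\mathbb E\psi(Y_t)$ agrees with its Gaussian prediction in $L^1(\mu)$, as $n\to\infty$ and then $L\to\infty$.

Sixth moments are bounded on both sides, so we may let $\psi$ approximate $s^2$ and $s^4$. Since $Y_t$ does not depend on $L$,

$$\int\big|\mathbb EY_t^4-3(\mathbb EY_t^2)^2\big|\,d\mu\to0,\qquad t=1,2. \tag{23}$$

The fourth cumulant of the compound Poisson variable $Y_1$ is $\frac13\int k(x,z)^4\lambda(dz)$. Given $\eta_2$, the variable $Y_2$ is symmetric compound Poisson, with cumulants $\kappa_j=\frac13\int w^j$ for $j=2,4$. Also, $\mathbb Ew(z)=(k\star k)(x,z)/3$. Jensen's inequality gives

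$$\mathbb EY_2^4-3(\mathbb EY_2^2)^2=\mathbb E\kappa_4+3\operatorname{Var}\kappa_2\ge3^{-5}\int(k\star k)(x,z)^4\,\lambda(dz).$$

Hence (23) forces both terms of $\Delta_n$ to vanish. ∎

### A.5 Proofs of the remaining results

**Proof of Corollary 1.** Let $S=n\,\mathbb E\,\phi\otimes\phi$. Then $\|T\|_{\rm op}=\|S\|_{\rm op}$ and $(k\star k)(x,x')=\langle\phi(x),S\phi(x')\rangle$. These identities give Assumption 1. The argument of (13), with $\phi(x)$ in place of $k_x$, gives $\iint(k\star k)^4\le\|S\|_{\rm op}^4\iint k^4$. ∎

**Proof of Proposition 1.** The first claim is (7).

For the second, (8) gives $|u_i^t|\le\sup|\mathcal L'|/\rho$ for all $t$. Thus $\nabla J(g^t)=\sum_ic_ik(\cdot,x_i)$ with bounded coefficients $c_i$. By the definition of $\Lambda$,

$$\|\nabla J(g^t)\|_{\mathcal H}^2\le C(1+\Lambda)n,$$

uniformly in $t$. Put $d_t=\|g^t-\hat g\|_{\mathcal H}^2$. Strong convexity gives

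$$d_{t+1}\le(1-2/t)\,d_t+C(1+\Lambda)n/t^2.$$

By induction, $d_t\le C(1+\Lambda)n/t$ for $t\ge3$. Since $\|g\|_{L^2(\mu)}^2\le Cn^{-1}\|g\|_{\mathcal H}^2$, the test losses of $g^t$ and $\hat g$ differ by at most $C\sqrt{(1+\Lambda)/t}$. Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** The first term of $\Delta_n$ is $\mathbb Ef^4/n$. For the second, write

$$k\star k=n^{-1/2}\sum_ja_j\theta_jq_j.$$

Each fixed $q_j$ has a bounded fourth moment, so the part with $j\le\ell$ contributes $O(1/n)$. The remaining part is positive semidefinite with diagonal $\nu_>$, and is therefore bounded by $\nu_>$. Its contribution is at most $C\sum_{j>\ell}a_j^2\theta_j^2=O(n/N_{\ell+1})$. This proves the stated equivalence.

*(a)* Let $A$ be a rotation-invariant kernel such that $|A|$ is a weight. We first show that it annihilates mean-zero functions asymptotically:

$$\sup\Big\{\Big\|\int A(\cdot,x')b(x')\,\lambda(dx')\Big\|_{L^2(\mu)}:\ \int b\,d\mu=0,\ \|b\|_{L^2(\mu)}\le1\Big\}\to0. \tag{24}$$

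Put $s=\langle z,z'\rangle/d$. The eigenvalue of $A$ in degree $j$ is the integral of $A(x,x')$ against $q_j(\sqrt d\,s)/q_j(\sqrt d)$. By Laplace's formula, this ratio is

$$\mathbb E\big(s+i\omega\sqrt{1-s^2}\big)^j,$$

where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $j\ge1$, its modulus is at most $|s|+(d-1)^{-1/2}$. The region $|s|>d^{-1/4}$ has $\lambda$-measure at most $2ne^{-c\sqrt d}$. These two bounds prove (24).

Expanding (4) expresses $R_{ts}(x,x)$, for $s<t$, and $\Sigma_{tt'}(x)$ as finite sums of terms

$$\big(k\star b_1k\star\cdots\star b_pk\big)(x,x),\qquad p\ge1, \tag{25}$$

where each $b_i$ is an entry of $\chi$ or $Q$. We replace the $b_i$ by their means, from left to right. At step $i$, let $A=k^{\star i}$ and $b=b_i-\int b_i\,d\mu$.

If $i<p$, the $L^2(\mu)$ error is at most $Cn^{-1/2}\|A\star bk\|_{\rm HS}$. By (24),

$$\|A\star bk\|_{\rm HS}^2=\iint b(x)b(x')\,(A\star A)(x,x')\,(k\star k)(x,x')=o(n).$$

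If $i=p$, apply (24) directly to the entrywise product $Ak$.

So (25) is asymptotically the product of the means, multiplied by

$$k^{\star(p+1)}(x,x)=\sum_ja_j^2\theta_j^{p-1}=a_\ell^2\theta_\ell^{p-1}+\nu_>1_{p=1}+o(1).$$

The matrix $\bar\chi$ is strictly lower triangular. Summing the resulting finite geometric series gives the formulas for $\Gamma$ and $\Sigma$ in (10). In addition, $\|T-\sum_{j\le\ell}\theta_j\Pi_j\|_{\rm op}\to0$.

Finally, $\mathbb EU_t$, $\chi$ and $Q$ are bounded and uniformly continuous functions of the earlier values of $m$, $R(x,x)$ and $\Sigma$. Induction on $t$ shows that the solutions of (4) and (10) agree asymptotically in $L^2(\mu)$.

*(b)* We realize $W$ as a kernel matrix. Give each point an independent uniform mark $\beta\in\mathbb F_2^{2n}$, and put

$$k_W(x,x')=\sqrt{\nu_>/n}\,(-1)^{\langle\beta,\beta'\rangle}.$$

Whenever the earlier marks are linearly independent, a new mark has independent uniform inner products with them. Hence the resulting off-diagonal sign matrix is within total variation distance $n2^{-n}$ of $W$.

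The operator norm of $k_W$ is exponentially small. So is that of its entrywise product with $k_{\le\ell}$, the part of $k$ of degree at most $\ell$, because this product is a tensor product. It follows that $k_{\le\ell}+k_W$ satisfies Assumption 1 and has $\Delta_n\to0$.

Expand (25) for this kernel. For $p\ge2$, every term containing $k_W$ is exponentially small in $L^2(\mu)$. Indeed, either its first $p$ factors or its last $p$ factors have a $\star$-product with exponentially small Hilbert–Schmidt norm. For $p=1$, the mixed terms are exponentially small, and the pure $k_W$ term equals $\nu_>\int b_1\,d\mu$. The terms without $k_W$ are treated as in (a). We recover (10), which proves (b).

*(c)* Here $m_t=0$, and (10) depends on the kernel only through $a_\ell$, $\theta_\ell$ and $\nu_>$. Apply the argument of (b) in dimension $N_\ell$, with linear part $a_\ell q_1$ and noise variance $\nu_>$. The three parameters are the same, so the equations are the same. ∎

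**Proof of Proposition 3.** Let $\bar\chi$ and $\bar Q$ solve (10) for $f$, and put $\delta=\nu_>-\tilde\nu_>\ge0$. Give each point an independent mark $\xi'\sim\mathcal N(0,\delta\bar Q)$. Run the same updates with the kernel $\tilde f$, but feed them the modified fields

$$h_i^t+\xi'_{i,t}+\delta\sum_{s<t}\bar\chi_{ts}u_i^s.$$

This method is admissible. We show by induction that its solution of (10) has the same $\bar\chi$, $\bar Q$ and $m$ as the original method.

If these quantities agree up to time $t$, the two added terms supply exactly the missing covariance $\delta\bar Q$ and the missing memory term $\delta\bar\chi$. The modified fields are then the same functions of $\xi+\xi'$ as the original fields are of their Gaussian input, and the two inputs have the same law. Thus the next update has the same joint law with $x$ and the earlier updates, and the same expected derivatives. This closes the induction, and Proposition 2(a) gives the claim. ∎
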